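# Transient Loss of Stability Margin in Data-Enabled Policy Optimization for Linear Quadratic Tracking of Large Setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled policy optimization (DeePO) for linear quadratic tracking (LQT) converges linearly, and every iterate stabilizes the data-based model. We ask how close to instability the iterates come. The optimal feedback gain does not depend on the setpoint $\delta$. We prove that, for large $\delta$, DeePO nevertheless passes through a closed loop within distance $O(1/\|\delta\|)$ of one with a pole at $1$. This happens from every fixed stabilizing initial policy, even one with the optimal gain, and for every stepsize covered by the known convergence theorem. The result needs nondegenerate noise, no more inputs than states, and a rank condition that random data satisfy almost surely. For single-input systems, stopping at any fixed relative accuracy returns such a policy, and the order $1/\|\delta\|$ is exact when the initial feedforward is zero.

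## I. Introduction

DeePO designs a controller by gradient descent on a policy that is parameterized by sample covariances. It was introduced for the linear quadratic regulator (LQR) in [2]. Kang, Zhao and You [1] extended it to setpoint tracking with the policy $u=Kx+l$ and proved global linear convergence. Kang and You [3] later gave offline and online guarantees for a reference-decoupled formulation. Since the method is intended for adaptive control, the robustness of its intermediate policies matters.

The existing analyses [1]–[5] obtain stability from a sublevel set of the cost. For a setpoint of size $r$, this argument guarantees a margin of order $r^{-2}$ (Lemma 2). It does not say whether the iterates actually approach instability. Natural gradient and Gauss–Newton updates are known to preserve robustness in mixed $\mathcal H_2/\mathcal H_\infty$ design [6]. Poor margins and approaches to the stability boundary have been studied under partial observation [7], in games [8], and for LQR flows with weak excitation [9]. In setpoint tracking with full state feedback and nondegenerate noise, the optimal gain is the LQR gain for every setpoint. One might therefore expect a good initial gain to remain good.

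We show that it does not. Our contributions, for large $r$ and under the conditions of Section II-C, are as follows.

- The iteration of [1] builds a steady state of order $r$ while its parameters remain bounded. Its margin therefore falls to $O(1/r)$, and its state covariance grows to $\Omega(r)$. Regaining a margin independent of $r$ takes $\Omega(r^2)$ further iterations. This holds for almost every dataset and every fixed stabilizing initial policy.
- For single-input systems, the first iterate to reach any fixed relative accuracy has margin $O(1/r)$. With zero initial feedforward and the stepsizes of [1], the smallest distance along the run to a closed loop with a pole at $1$ is $\Theta(1/r)$. This improves the sublevel-set guarantee for that distance to its exact order.

To our knowledge, such an unavoidable loss of margin has not been shown before, for DeePO or for model-based policy gradient in LQT. The proof uses the cost decomposition of [10] and a Łojasiewicz-type length argument as in [11]. Its new ingredient is a gradient inequality that is uniform up to the stability boundary.

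Section II formulates the problem. Section III proves the results. Section IV solves an example, and Section V concludes.

**Notation.** We write $\|\cdot\|$ for the $2$-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. The symbols $\rho$, $\underline\sigma$ and $\dagger$ denote the spectral radius, the least singular value and the Moore–Penrose inverse.

## II. Data-driven formulation of the margin problem

### A. The LQT problem

Consider $x_{k+1}=A_\circ x_k+B_\circ u_k+w_k$, where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $m\le n$. The noise is i.i.d. Gaussian with mean zero and covariance $W\succ0$. Given $Q,R\succ0$, the policy $\theta=[K\ \ l]$ applies $u_k=Kx_k+l$ and has cost
$$
\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}\big(\|x_k-\delta\|_Q^2+\|u_k\|_R^2\big).\tag{1}
$$

### B. The DeePO iteration

Let $X_0,U_0,X_1$ collect the states, inputs and successor states of a trajectory of length $T$. Suppose that $D_0=[U_0^\top\ X_0^\top]^\top$ has full row rank. Put $\overline X_i=X_iD_0^\top/T$ and $\overline U_0=U_0D_0^\top/T$.

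The covariance parameter $\xi=[V\ \ h]$ is defined by $\overline U_0\xi=\theta$ and $\overline X_0\xi=[I\ \ 0]$. Let $J$ be the cost (1) for the data-based closed loop $x_{k+1}=\overline X_1Vx_k+\overline X_1h+w_k$, and let $J^*$ be its minimum. DeePO is the iteration
$$
\xi^{t+1}=\xi^t-\eta_t(I-\overline X_0^\dagger\overline X_0)\nabla_\xi J(\xi^t).
$$

Write $[B\ \ A]=X_1D_0^\dagger$ for the least-squares model. Then $\overline X_1V=A+BK$ and $\overline X_1h=Bl$. We call a policy *stabilizing* if $\rho(A+BK)<1$. By [1, Lemma 3], DeePO is equivalent to
$$
\theta^{t+1}=\theta^t-\eta_tM\nabla J(\theta^t),\qquad M=\overline U_0(I-\overline X_0^\dagger\overline X_0)\overline U_0^\top\succ0.\tag{2}
$$
Our proofs apply to every $M\succ0$, so they also cover model-based policy gradient.

Let $\ell^0$ be a smoothness constant of $J$ on its initial sublevel set. By [1, Lemma 6] and its proof, a constant stepsize $\eta\le1/(\ell^0\|M\|)$ gives stabilizing iterates and linear convergence. It also gives, with $\alpha=1/2$,
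$$
J(\theta^t)-J(\theta^{t+1})\ge\alpha\eta_t\langle\nabla J(\theta^t),M\nabla J(\theta^t)\rangle.\tag{3}
$$

### C. The stability margin along the iteration

We study the margin
$$
\operatorname{mar}(K)=\underline\sigma(I-A-BK).
$$
It is the distance from $A+BK$ to the nearest real matrix with eigenvalue $1$. In particular, it bounds the real stability radius from above.

Let $\delta=rd$, where $d$ is a fixed unit vector and $r$ is large. The data and the stabilizing initial policy $\theta^0$ do not depend on $r$. Define
$$
\mathcal N=\{x:(I-A)x\in\operatorname{im}B\},\qquad \mathcal R_k=\operatorname{im}[B\ \cdots\ A^{k-1}B],\qquad\kappa=\lfloor n/m\rfloor .
$$

**Assumption 1.** (i) $\dim\mathcal R_k=\min\{km,n\}$ for all $k\ge1$. (ii) There is $v_0\in\mathcal N\cap\mathcal R_\kappa$ with $d^\top Qv_0\ne0$.

For $m=1$, this says that $(A,B)$ is controllable and the optimal feedforward is nonzero.

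Fix $\alpha\in(0,1)$ and $\bar\eta>0$. We call the stepsizes *admissible* if all iterates are stabilizing, (3) holds, and
$$
0<\eta_t\le\bar\eta/r^2,\qquad\textstyle\sum_t\eta_t=\infty .
$$
Some restriction on the stepsizes is needed. If $m=1$, $l^0=0$ and $K^0$ is optimal, exact line search reaches the optimum in one step. The next lemma shows that our conditions cover the setting of [1].

**Lemma 1 (Scope of the conditions).**

(a) If $T\ge n+m$ and the recorded states and inputs have a joint density, then almost surely $D_0$ has full row rank and Assumption 1 holds.

(b) Under Assumption 1, $\ell^0/r^2\to\infty$ as $r\to\infty$. Hence, for $\alpha=1/2$ and any $\bar\eta>0$, every constant stepsize $\eta\in(0,1/(\ell^0\|M\|)]$ is admissible once $r$ is large.

The proof is in the Appendix. Assumption 1 is in force from now on. A *constant* may depend on the data and on $Q,R,W,d,\theta^0,\alpha,\bar\eta$. It does not depend on $r$, the current policy or the stepsize sequence. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

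## III. Loss of stability margin in DeePO for LQT

We first separate the steady-state cost from the noise cost. We then prove the gradient inequality and sum it along the iteration. Finally, we sharpen the result for single-input systems.

### A. The cost and its gradient

For a stabilizing policy, define
$$
\begin{gathered}
F=A+BK,\qquad Z=I-F,\qquad\bar x=Z^{-1}Bl,\qquad Q_K=Q+K^\top RK,\\
P=Q_K+F^\top PF,\qquad\Sigma=W+F\Sigma F^\top,\qquad E=RK+B^\top PF.
\end{gathered}
$$
The stationary state has mean $\bar x$ and covariance $\Sigma$. The LQR cost $C=C(K)=\operatorname{tr}(PW)=\operatorname{tr}(Q_K\Sigma)$ has gradient $2E\Sigma$ [4]. Let $K^*$ be its minimizer. Since $Q,R,W\succ0$,
$$
1,\ \|P\|,\ \|\Sigma\|,\ \|K\Sigma^{1/2}\|^2,\ \|F\Sigma^{1/2}\|^2\ \lesssim\ C.\tag{4}
$$
The two Lyapunov equations can be rewritten as
$$
F^\top PZ+Z^\top PF=Q_K-Z^\top PZ,\qquad Z\Sigma+\Sigma Z^\top=W+Z\Sigma Z^\top.\tag{5}
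$$

As $l$ varies, $\bar x$ ranges over $Z^{-1}\operatorname{im}B=\mathcal N$. The mean input is $K\bar x+l=S\bar x$, where $S=B^\dagger(I-A)$. Put $H=Q+S^\top RS$, and define $x^*\in\mathcal N$ by $x^{*\top}Hv=\delta^\top Qv$ for all $v\in\mathcal N$. Assumption 1(ii) gives $\|x^*\|\asymp r$. Completing the square yields
$$
J=C+\|\bar x-x^*\|_H^2+\|\delta\|_Q^2-\|x^*\|_H^2.\tag{6}
$$
Thus the optimal gain is $K^*$ for every $r$, the optimal feedforward has size $\asymp r$, and $J(\theta^0)-J^*\asymp r^2$. Differentiating (6) gives
$$
g:=\nabla_lJ=2B^\top Z^{-\top}H(\bar x-x^*),\qquad\nabla_KJ=2E\Sigma+g\bar x^\top.\tag{7}
$$
In particular,
$$
g^\top B^\dagger Zv=2(\bar x-x^*)^\top Hv\qquad\text{for }v\in\mathcal N.\tag{8}
$$

We will use four scalars:
$$
L=1+\|\theta\|_F,\qquad\Gamma=L\|\nabla J\|_F,\qquad\mu=-g^\top l,\qquad p=\|\delta\|_Q^2-J .
$$
Clearly $|\mu|\le\Gamma$, and (8) gives $\mu=2(x^*-\bar x)^\top H\bar x$. The *progress* $p$ therefore satisfies
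$$
p=\|x^*\|_H^2-\|\bar x-x^*\|_H^2-C=\mu+\|\bar x\|_H^2-C,\qquad p\lesssim r\|\bar x\|.\tag{9}
$$

**Lemma 2 (Basic estimates).** Every stabilizing policy satisfies:

(a) $\|\bar x-x^*\|\lesssim L\|g\|\le\Gamma$;

(b) $\|\Sigma^{-1}\bar x\|\lesssim\|l\|$ and $1/\operatorname{mar}(K)\lesssim\|\Sigma\|\lesssim C$;

(c) $C\lesssim1+(1+\|K\|)\Gamma$.

The proof is in the Appendix. On the initial sublevel set we have $C\lesssim r^2$, so (b) gives the guarantee $\operatorname{mar}(K)\gtrsim r^{-2}$.

A conservation law suggests why the margin is lost. If $C$ is dropped from (6), the gradient flow is $\dot\theta=-Mg[\bar x^\top\ 1]$. Since $Z\bar x=Bl$, this flow conserves
$$
ZZ^\top+Bll^\top B^\top,
$$
much as gradient flow conserves the norm of scale-invariant network weights [12]. The feedforward then stays bounded, and $\bar x$ can become large only if $Z$ becomes nearly singular.

This argument does not prove the result. The term $C$ diverges at the stability boundary, and the iterates may meet that boundary far from any gain with a pole at $1$. The next subsection deals with both difficulties.

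### B. A gradient inequality up to the stability boundary

Assumption 1(i) enters through the following lemma, proved in the Appendix. For $X\in\mathbb R^{n\times n}$, put
$$
\nu(X)=\|XB\|+\|(I-BB^\dagger)(XA-AX)\|.
$$

**Lemma 3 (Rigidity).** Every $X$ satisfies
$$
\|Xv_0\|\lesssim\nu(X),\qquad\|X\|\lesssim\nu(X)+\max_{v\in\mathcal N,\,\|v\|=1}\|Xv\|.
$$

For $s\ge r$, define
$$
\varphi(s)=\frac{r^{1/n}}{s^{1+1/n}}+\frac1{r\sqrt s},\qquad\psi(s)=\frac1{s^{1+1/(4n)}}+\frac1{r^2}.
$$
For $s<r$, set $\varphi(s)=\varphi(r)$ and $\psi(s)=\psi(r)$.

**Lemma 4 (Gradient inequality).** There is a constant $\epsilon_1>0$ such that, for all large $r$, every stabilizing policy with $p\le\epsilon_1r^2$ satisfies
$$
1/\Gamma\lesssim\varphi(p)+L\psi(p).\tag{10}
$$

*Proof.* We construct a matrix $\Psi$ for which $\bar x$ is an approximate eigenvector with eigenvalue $\mu$, with residual at most $\Gamma$. We then show that the spectrum of $\Psi$ stays away from $\mu$.

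*Step 1: The matrix $\Psi$.* Put
$$
G=2\Sigma(F^\top P+K^\top RB^\dagger),\qquad\Psi=GZ,\qquad\Psi'=ZG.
$$
The Lyapunov equations give
$$
\Psi'-\Psi=GF-FG=2\big(WP-\Sigma Q+\Sigma K^\top RB^\dagger A-F\Sigma K^\top RB^\dagger\big).
$$
Hence $\|\Psi'-\Psi\|\lesssim C$ by (4). By (7), we have $GB=(\nabla_KJ)^\top-\bar xg^\top$, so
$$
\Psi'B=Z(\nabla_KJ)^\top-Blg^\top,\qquad\|\Psi'B\|\lesssim\Gamma.
$$
Let $\Pi=I-BB^\dagger$, so that $\Pi Z=\Pi(I-A)$. Multiplying $Z\Psi=\Psi'Z$ by $\Pi$ gives
$$
\Pi(\Psi A-A\Psi)=\Pi(\Psi'-\Psi)(I-A)-\Pi(I-A)(\nabla_KJ)^\top K.
$$
Together, these bounds show that
$$
\nu(\Psi)\lesssim\Gamma+C.\tag{11}
$$
For $v\in\mathcal N$ we have $Zv=BB^\dagger Zv$. Hence (8) gives
$$
\Psi v=(\nabla_KJ)^\top B^\dagger Zv+2\bar x\,(x^*-\bar x)^\top Hv.\tag{12}
$$
Taking $v=\bar x$, we obtain
$$
\|(\mu I-\Psi)\bar x\|=\|(\nabla_KJ)^\top l\|\le\Gamma.\tag{13}
$$

*Step 2: Reduction to the main case.* Take a small constant $\epsilon_0>0$ such that $\|\bar x\|\le\epsilon_0r$ implies
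$$
\|\bar x-x^*\|\ge\tfrac12\|x^*\|,\qquad|(x^*-\bar x)^\top Hv_0|\ge\tfrac r2|d^\top Qv_0|.
$$
Suppose that $\|\bar x\|\le\epsilon_0r$ and $p\ge r$. Then (9) gives $C\le\Gamma+\|\bar x\|_H^2$. Lemma 3, (11) and (12) with $v=v_0$ give
$$
r\|\bar x\|\lesssim\Gamma+C\le2\Gamma+\|\bar x\|_H^2.
$$
The implied constant does not depend on $\epsilon_0$. After decreasing $\epsilon_0$, we can therefore absorb the last term into the left side. Now (9), (12) and the second bound of Lemma 3 give
$$
p\lesssim r\|\bar x\|\lesssim\Gamma,\qquad C\lesssim\Gamma,\qquad\|\Psi\|\lesssim\Gamma.\tag{14}
$$

The other cases are immediate. If $\|\bar x\|\le\epsilon_0r$ and $p<r$, Lemma 2(a) gives $\Gamma\gtrsim r$, which implies (10). Set $\epsilon_1=\underline\sigma(H)\epsilon_0^2/2$. If $\|\bar x\|>\epsilon_0r$, then (9) and Lemma 2(c) give
$$
\epsilon_1r^2\le\|\bar x\|_H^2-p=C-\mu\lesssim1+L\Gamma.
$$
This also implies (10) for large $r$. We may thus assume $p\ge r$ and (14).

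*Step 3: The spectrum of $\Psi$.* Write
$$
\Sigma^{-1/2}\Psi\Sigma^{1/2}=2\Sigma^{1/2}F^\top PZ\Sigma^{1/2}+\Omega,\qquad\Omega=2\Sigma^{1/2}K^\top RB^\dagger Z\Sigma^{1/2}.
$$
By (5), the symmetric part of the first term is $\Sigma^{1/2}(Q_K-Z^\top PZ)\Sigma^{1/2}\preceq CI$. Every eigenvalue $\lambda$ of $\Psi$ therefore satisfies
$$
\operatorname{Re}\lambda\le C+\|\Omega\|.\tag{15}
$$
By (4), $\|\Omega\|^2\lesssim C\operatorname{tr}(Z\Sigma Z^\top)\lesssim C^2$. We need a better bound. Taking traces in the decomposition above gives
$$
\operatorname{tr}(PZ\Sigma Z^\top)=C+\operatorname{tr}\Omega-\operatorname{tr}\Psi\lesssim\Gamma.
$$
Let $a_k=\|F^kZ\|_F^2$. Expanding $P$ and $\Sigma$ as series, and using $FZ=ZF$, we get
$$
\sum_{k\ge0}(k+1)a_k\lesssim\operatorname{tr}(PZ\Sigma Z^\top)\lesssim\Gamma,\qquad\operatorname{tr}(Z\Sigma Z^\top)\lesssim\sum_{k\ge0}a_k.
$$
Since $\rho(F)<1$, Schur triangularization gives $\|F^k\|\le\sum_{j<n}\binom kj\|F\|_F^j$. Hence $a_k\lesssim L^{2n}(k+1)^{2n-2}$. Split the sum according to whether $k+1\le k_0:=\Gamma^{1/(2n)}/L$. This gives
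$$
\sum_ka_k\lesssim L^{2n}k_0^{2n-1}+\Gamma/k_0=2L\Gamma^{1-1/(2n)}.
$$
With (14), it follows that
$$
\|\Omega\|\lesssim L^{1/2}\Gamma^{1-1/(4n)}\lesssim L\Gamma p^{-1/(4n)}.\tag{16}
$$

*Step 4: Conclusion.* If $\|\Omega\|\ge p/3$, then (16) gives $1/\Gamma\lesssim L\psi(p)$. If $\|\bar x\|_H^2\ge p/3$, then (14) gives $1/\Gamma\lesssim1/(r\sqrt p)$.

Otherwise, (9) and (15) show that every eigenvalue of $\Psi$ satisfies
$$
\mu-\operatorname{Re}\lambda\ge p-\|\bar x\|_H^2-\|\Omega\|\ge p/3.
$$
Consequently,
$$
\|(\mu I-\Psi)^{-1}\|\le\frac{\|\mu I-\Psi\|^{n-1}}{|\det(\mu I-\Psi)|}\lesssim\frac{\Gamma^{n-1}}{p^n}.
$$
By (9) and (13), $p/r\lesssim\|\bar x\|\lesssim(\Gamma/p)^n$. Thus $1/\Gamma\lesssim r^{1/n}p^{-1-1/n}$, and (10) holds in every case. ∎

### C. Loss of margin along the DeePO iteration

The integral of $\varphi$ over $[r,r^2]$ is bounded independently of $r$. As a result, DeePO makes progress of order $r^2$ before its parameters can grow.

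**Theorem 1.** Let $m\le n$ and $W\succ0$, and let Assumption 1 hold. Fix any stabilizing $\theta^0$. There are constants $c,r_0>0$ with the following property. For every $r\ge r_0$ and all admissible stepsizes, there is an index $\tau$ with
$$
\|\theta^\tau\|_F\le c,\qquad\|\bar x^\tau\|\ge r/c.
$$
Moreover, for all $t\ge\tau$,
$$
\operatorname{mar}(K^t)\le\frac{c\sqrt{1+t-\tau}}r,\qquad\|\Sigma(K^t)\|\ge\frac r{c\sqrt{1+t-\tau}}.
$$

*Proof.* Write $p_t,L_t,\Gamma_t$ for the values at $\theta^t$, and let $b_t=p_{t+1}-p_t$. By (9), we have $|p_0|\lesssim r$ and $p_t\lesssim r^2$, so $\sum_tb_t\lesssim r^2$. By (2) and (3),
$$
b_t\gtrsim\eta_t\|\nabla J(\theta^t)\|_F^2,\qquad\|\theta^{t+1}-\theta^t\|_F\lesssim\eta_t\|\nabla J(\theta^t)\|_F\lesssim\sqrt{\eta_tb_t}.\tag{17}
$$
It follows that
$$
\log\frac{L_{t+1}}{L_t}\lesssim\min\Big\{\frac{b_t}{\Gamma_t},\frac{\sqrt{b_t}}r\Big\}.\tag{18}
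$$
For $\epsilon\in(0,\epsilon_1]$ to be chosen, let $\tau\le\infty$ be the first index with $p_\tau>\epsilon r^2$. Take $r\ge1/\epsilon$. Call step $t$ *long* if $b_t>\max\{p_t,r\}$, and *short* otherwise.

At a long step, $b_t\gtrsim p_t-p_0$. The numbers $p_{t+1}-p_0$ therefore grow geometrically along the long steps. They dominate $b_t$ and are $O(r^2)$. Hence the long steps contribute $O(1)$ in total to (18).

At a short step, $\varphi(p_t)\le4\varphi(s)$ and $\psi(p_t)\le4\psi(s)$ for all $s\in[p_t,p_{t+1}]$. If $t<\tau$, we also have $p_{t+1}\le2\epsilon r^2$. Direct integration gives
$$
\int_{p_0}^{2\epsilon r^2}\varphi(s)\,ds\lesssim1,\qquad\int_{p_0}^{2\epsilon r^2}\psi(s)\,ds\lesssim\epsilon+r^{-1/(4n)}.
$$
Summing (18) and applying Lemma 4, we obtain for every finite $t\le\tau$
$$
\log L_t\le c_1+c_2\big(\epsilon+r^{-1/(4n)}\big)\max_{j<t}L_j .
$$
Here $c_1\ge\log L_0$ and $c_2$ do not depend on $\epsilon$.

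Put $\bar L=e^{c_1+1}$. Choose $\epsilon$, and then $r_0$, so that $c_2(\epsilon+r_0^{-1/(4n)})\bar L\le1$. Induction gives $L_t\le\bar L$ for all finite $t\le\tau$.

If $\tau=\infty$, Lemma 4 bounds the gradients away from zero. Then (17) and $\sum_t\eta_t=\infty$ contradict $\sum_tb_t<\infty$. Hence $\tau$ is finite.

For $t\ge\tau$, (9) gives $\|\bar x^t\|\gtrsim p_t/r\gtrsim r$. By (17) and the Cauchy–Schwarz inequality,
$$
\|l^t\|\lesssim\bar L+\frac1r\sum_{j=\tau}^{t-1}\sqrt{b_j}\lesssim\sqrt{1+t-\tau}.
$$
Since $Z\bar x=Bl$, we have $\operatorname{mar}(K^t)\le\|Bl^t\|/\|\bar x^t\|$, which gives the margin bound. Lemma 2(b) gives the covariance bound. ∎

Theorem 1 has a direct consequence for noisy data. At the iterate $\tau$, put
$$
A'=A+Bl\bar x^\top/\|\bar x\|^2.
$$
Then $\|A'-A\|\lesssim1/r$ and $(A'+BK^\tau)\bar x=\bar x$. Fix any noise bound $\omega>\|X_1-AX_0-BU_0\|$. For large $r$, the system $(A',B)$ explains the data within that bound, and $K^\tau$ does not stabilize it. The data and the noise bound therefore cannot certify that all iterates stabilize the true plant.

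### D. Early stopping and the exact order for single-input systems

**Theorem 2.** In the setting of Theorem 1, let $m=1$.

(a) Fix $\gamma\in(0,1)$. For all sufficiently large $r$, there is a first index $t_\gamma$ with
$$
J(\theta^{t_\gamma})-J^*\le\gamma\big(J(\theta^0)-J^*\big).
$$
It satisfies $\operatorname{mar}(K^{t_\gamma})\le c_\gamma/r$, where $c_\gamma$ does not depend on $r$ or on the stepsizes.

(b) Suppose that $l^0=0$. There is a constant $\eta_*>0$ such that, for large $r$ and all admissible stepsizes with $\eta_t\le\eta_*/r^2$,
$$
\inf_{t\ge0}\operatorname{mar}(K^t)\asymp1/r.
$$

By Lemma 1(b), both parts apply to the stepsizes of [1].

*Proof.* For $m=1$, the map from $K$ to the monic characteristic polynomial of $F$ is an affine bijection. The stabilizing gains are therefore bounded, and Lemma 2(c) gives $C\lesssim1+\Gamma$. Also, $\mathcal N$ is a line. By (9), whenever $p>0$,
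$$
\bar x=ax^*\ \text{ with }0<a<2,\qquad\mu=2a(1-a)\|x^*\|_H^2,\qquad C\lesssim r^2.\tag{19}
$$

(a) For $t\ge\tau$ we have $a\gtrsim1$, so $\|\bar x-x^*\|_H^2\lesssim|\mu|\le\Gamma$. Thus $J-J^*\lesssim1+\Gamma$. For large $r$, this gives $\Gamma_t\gtrsim\gamma r^2$ whenever $\tau\le t<t_\gamma$.

By (18) and the bound $L_t\le\bar L$ for $t\le\tau$, we get $\log L_t\lesssim1/\gamma$ for all finite $t\le t_\gamma$. As before, $\sum_t\eta_t=\infty$ forces $t_\gamma<\infty$. At that index, (9) gives $\|\bar x\|\gtrsim(1-\gamma)r$. The claim follows from $Z\bar x=Bl$.

(b) Theorem 1 gives the upper bound. For the lower bound, we show that $l^t$ leaves zero and then stays away from it.

Take a closed ball of constant radius $\varrho$ around $\theta^0$ on which all policies are stabilizing and $\|\bar x\|\le1/2$. For large $r$, Lemma 2(a) gives $|g|\gtrsim r$ on this ball. Hence $g$ has a fixed sign there, and (7) gives $\|\nabla_KJ\|\le|g|$.

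Let $t_1$ be the first exit time from the ball, which is finite by Theorem 1. Before $t_1$, the margin is $\gtrsim1$. Up to $t_1$, the sequence $l^t$ is monotone and $\|K^t-K^0\|\le|l^t|$. Therefore $|l^{t_1}|\ge\varrho/2$. By (17), $p_{t_1}-p_0\gtrsim\varrho r$. Since $p_0=-C(K^0)$, (19) holds for all $t\ge t_1$. For such $t$, we have $l^t\ne0$ and
$$
l^{t+1}/l^t=1+\eta_tM\mu_t/(l^t)^2.\tag{20}
$$

Consider $t\ge t_1$ with $|l^t|<\varrho/2$ and $\mu_t<0$, and drop the index. By (19), $\|\bar x\|\gtrsim r$. Lemma 2(b) then gives $C\gtrsim r$. Since $L\lesssim1$ and $C\lesssim1+\Gamma$, it follows that $C\lesssim\|\nabla J\|_F$.

Let $\zeta=\Sigma^{-1}\bar x$. Using (7), and then (5) with $Z\bar x=Bl$, we obtain
$$
l(\nabla_KJ)\zeta+\mu\,\bar x^\top\zeta=2lE\bar x=\|\bar x\|_H^2-l^2(R+B^\top PB).
$$
Here $\|\zeta\|\lesssim|l|$ and $\bar x^\top\zeta\gtrsim r^2/C$. Hence $-\mu/l^2\lesssim C\|\nabla J\|_F/r^2$. Combining (17) with the two bounds $C\lesssim r^2$ and $C\lesssim\|\nabla J\|_F$ gives
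$$
-\eta_tM\mu/l^2\lesssim\min\{\sqrt{\eta_*},\ b_t/r^2\}.
$$

Choose $\eta_*$ so small that the left side is at most $1/2$ and, by (17), every step has length at most $\varrho/4$. By (20), there is then a constant $c_3$ such that
$$
|l^{t+1}|\ge e^{-c_3b_t/r^2}|l^t|\qquad\text{whenever }t\ge t_1\text{ and }|l^t|<\varrho/2.
$$
This bound is immediate when $\mu_t\ge0$. After $t_1$, every excursion of $|l^t|$ below $\varrho/2$ starts at a value of at least $\varrho/4$. Since $\sum_tb_t\lesssim r^2$, we conclude that $|l^t|\gtrsim1$ for all $t\ge t_1$.

Thus $\|Z^{-1}B\|=\|\bar x\|/|l|\lesssim r$. Finally,
$$
Z^{-1}(I-A-BK^0)=I+Z^{-1}B(K-K^0).\tag{21}
$$
Since $K$ is bounded, this gives $\|Z^{-1}\|\lesssim r$. ∎

## IV. An analytical example

We compute the leading constant for a scalar gradient flow. Let $A=0$, $B=Q=R=W=M=1$, $\delta=r$ and $\theta^0=0$. The initial gain is optimal and deadbeat. With $z=1-K$ and $\bar x=l/z$,
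$$
J=\frac{1+K^2}{1-K^2}+2\Big(\bar x-\frac r2\Big)^2+\frac{r^2}2.
$$
Put $q=\sqrt{z^2+l^2}=z\sqrt{1+\bar x^2}$. Along $\dot\theta=-\nabla J$,
$$
\dot q=\frac{zC'(K)}q,\qquad\dot{\bar x}=\frac{1+\bar x^2}{z^2}(2r-4\bar x)-\frac{\bar xC'(K)}z.
$$
The region $0\le K<1$, $0\le\bar x\le r/2$ is invariant, and $0\le C'(K)\le z^{-2}$ on it. Hence $q\ge1$. Moreover, $\bar x$ increases at least until it reaches $r/2-1$. During this phase,
$$
\frac{dq}{d\bar x}\le\frac1{(1+\bar x^2)^{3/2}(2r-4\bar x-1)}.
$$
Integration gives $q=1+O(1/r)$ at the end of the phase. The smallest margin along the flow is therefore $(2+o(1))/r$.

For $r=100$, the integral is below $0.011$. The closed-loop pole moves from $0$ to more than $0.979$ before returning to $0$, and the state variance rises from $1$ to more than $24$. If the true plant has $A_\circ=0.03$ and $B_\circ=1$, the initial and final policies both place its pole at $0.03$, while intermediate policies destabilize it.

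## V. Conclusion

For generic data, admissible stepsizes and a large setpoint, DeePO first tracks by driving the closed loop close to an integrator. Its margin falls to $O(1/\|\delta\|)$ even when the initial gain is optimal.

The cause is the term $g\bar x^\top$ in the joint gradient (7). Updating $K$ with the LQR gradient alone, in the spirit of the two-stage method of [10], makes the gain sequence independent of $\delta$. The formulation of [3] optimizes over unit reference vectors, so our theorems do not apply to it either.

We have not extended Theorem 2 to several inputs. Its lower bound also concerns only a pole at $1$, and the exact order of the full stability radius remains open.

## Appendix: Proofs

### A. Proof of Lemma 1

(a) Let $\mathcal C=[B\ \cdots\ A^{\kappa-1}B]$. The image of $[(I-A)\mathcal C\ \ B]$ is $\mathcal R_{\kappa+1}$. Hence Assumption 1 holds exactly when $\mathcal C$ has full column rank and
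$$
\begin{bmatrix}(I-A)\mathcal C&B\\ d^\top Q\mathcal C&0\end{bmatrix}
$$
has full row rank.

Some pair satisfies the assumption. Indeed, a pair made of $m$ shift registers of lengths $\kappa$ or $\kappa+1$ satisfies (i). Since $\dim\mathcal N+\dim\mathcal R_\kappa>n$, the intersection of these spaces contains a nonzero vector. A change of state coordinates maps that vector to $d$, which gives (ii).

Every controllable pair has a noise-free trajectory of length $n+m$ with invertible $D_0$ [13]. Take such a trajectory for the pair just constructed, and extend it to length $T$. Least squares recovers the pair exactly. Thus $\det(D_0D_0^\top)$ and suitable maximal minors of the two matrices above are rational functions of the data that are not identically zero. They are therefore nonzero almost surely.

(b) Fix a stabilizing $K$, and choose $l$ so that $\bar x=x^*$. By (6), this policy lies in the interior of the initial sublevel set for large $r$. For a unit vector $e\in\mathbb R^m$, the second derivative of $J$ in the unit direction $[e\,x^{*\top}/\|x^*\|\ \ 0]$ is
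$$
2\|x^*\|^2\|Z^{-1}Be\|_H^2+O(1)\qquad\text{as }r\to\infty.
$$
Hence $\liminf_{r\to\infty}\ell^0/r^2\gtrsim\|Z^{-1}B\|^2$ for every stabilizing $K$.

After a preliminary feedback, a controllable pair is controllable from a single input [14]. Single-input pole placement then gives a bounded family of stabilizing gains with a pole tending to $1$. By (21), which holds for every $m$, $\|Z^{-1}B\|$ is unbounded on this family. ∎

### B. Proof of Lemma 2

(a) Take $v=\bar x-x^*$ in (8), and use $\|Z\|\lesssim L$.

(b) For any $v$, let $y=\Sigma^{-1}v$. The second identity in (5) gives $y^\top Wy\le2y^\top Zv$. Hence $\|\Sigma^{-1}v\|\lesssim\|Zv\|$. Taking $v=\bar x$ proves the first claim. The second follows from $\|v\|\lesssim\|\Sigma\|\|Zv\|$ and (4).

(c) By (7), $2E=(\nabla_KJ)\Sigma^{-1}-g(\Sigma^{-1}\bar x)^\top$. Part (b) and $\Sigma\succeq W$ give $\|E\|\lesssim\Gamma$. With $\Delta=K^*-K$, the cost-difference identity of [4] reads
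$$
C(K^*)-C(K)=\operatorname{tr}\Big[\Sigma(K^*)\big(2\Delta^\top E+\Delta^\top(R+B^\top PB)\Delta\big)\Big].
$$
The quadratic term is nonnegative, so $C(K)-C(K^*)\lesssim\|\Delta\|\Gamma$. ∎

### C. Proof of Lemma 3

On a finite-dimensional space, a seminorm is bounded by a multiple of another if it vanishes wherever the other does. It therefore suffices to assume $\nu(X)=0$ and prove two claims: $Xv_0=0$, and $X=0$ if $X$ vanishes on $\mathcal N$.

The condition $\nu(X)=0$ means that $XB=0$ and $\operatorname{im}(XA-AX)\subset\operatorname{im}B$. Feedback preserves this condition and the spaces $\mathcal N$ and $\mathcal R_k$. After changing coordinates, we may thus use the Brunovský form [15]. It provides a basis $e_{i,b}$, with $1\le i\le m$ and $1\le b\le\kappa_i$, such that
$$
Ae_{i,b}=e_{i,b+1}\ \ (b<\kappa_i),\qquad Ae_{i,\kappa_i}=0,\qquad\operatorname{im}B=\operatorname{span}\{e_{i,1}\}.
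$$
Assumption 1(i) gives $\kappa_i\in\{\kappa,\kappa+1\}$. The vectors $f_i=\sum_be_{i,b}$ form a basis of $\mathcal N$. Those with $\kappa_i=\kappa$ span $\mathcal N\cap\mathcal R_\kappa$.

Consider the block of $X$ that maps chain $i$ to chain $j$, with entries $X_{a,b}$. Set $X_{a,\kappa_i+1}=0$. The condition $\nu(X)=0$ says that the first column of the block vanishes and that
$$
X_{a-1,b}=X_{a,b+1}\qquad(2\le a\le\kappa_j,\ \ 1\le b\le\kappa_i).
$$
The block is therefore Toeplitz and supported on $1\le b-a\le\kappa_i-\kappa_j$. It vanishes unless $\kappa_i=\kappa+1$ and $\kappa_j=\kappa$. In that case it has a single value $q_{ji}$ on the diagonal $b=a+1$.

Thus $X$ annihilates every chain of length $\kappa$, which gives $Xv_0=0$. For a chain of length $\kappa+1$, we have $Xf_i=\sum_jq_{ji}f_j$. If $X$ vanishes on $\mathcal N$, all $q_{ji}$ are zero, and so $X=0$. ∎
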